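# A Short Proof of Convergence and Rates for Multi-block Nonconvex Proximal ADMM Under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Yashtini's theorem that the multi-block proximal alternating direction method of multipliers (PADMM), with any dual step size $\beta\in(0,2)$, generates a sequence of finite length under the Kurdyka–Łojasiewicz (KŁ) property. Earlier proofs modify the augmented Lagrangian until it decreases along the iterates. We let it oscillate and use its remaining total variation as the potential. One triangle inequality in $\ell^2$ bounds this variation, and the KŁ inequality then gives a telescoping bound for each step. The same estimate yields the rates for the values and the iterates. The proof needs only one limit point and a weaker condition on the parameters. We also show that KŁ exponents below $1/2$ cannot occur for the modified augmented Lagrangian.

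**Keywords** Nonconvex nonsmooth optimization · Proximal ADMM · Kurdyka–Łojasiewicz property · Finite length · Convergence rates

## 1 Introduction

The subject of this paper is the linearly constrained problem

$$\min_{\mathbf x,y}\ \sum_{i=1}^p f_i(x_i)+h(y)\quad\text{s.t.}\quad \mathbf{Ax}+By+b=0. \tag{1}$$

Here $\mathbf x=(x_1,\dots,x_p)$ with $x_i\in\mathbb R^{n_i}$, $y\in\mathbb R^q$, $b\in\mathbb R^m$ and $\mathbf{Ax}=\sum_iA_ix_i$. The function $h$ is smooth, the $f_i$ may be nonsmooth, and none of them has to be convex. For $\alpha>0$ and $u=(\mathbf x,y,z)$, the augmented Lagrangian is

$$\begin{aligned}\mathcal L(u)&=\sum_{i=1}^pf_i(x_i)+G(u),\\ G(u)&=h(y)+\langle z,\mathbf{Ax}+By+b\rangle+\frac\alpha2\|\mathbf{Ax}+By+b\|^2.\end{aligned} \tag{2}$$

Given $\beta\in(0,2)$ and symmetric positive semidefinite matrices $Q_i$ and $P$, PADMM computes, for $k\ge1$,

$$\begin{aligned}
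x_i^{k}&\in\arg\min_{x_i}\ \mathcal L(x^{k}_{<i},x_i,x^{k-1}_{>i},y^{k-1},z^{k-1})+\tfrac12\|x_i-x_i^{k-1}\|_{Q_i}^2,\quad i=1,\dots,p,\\
y^{k}&\in\arg\min_y\ \mathcal L(\mathbf x^{k},y,z^{k-1})+\tfrac12\|y-y^{k-1}\|_P^2,\\
z^{k}&=z^{k-1}+\alpha\beta(\mathbf{Ax}^{k}+By^{k}+b).
\end{aligned} \tag{3}$$

For $\beta=1$, convergence of nonconvex ADMM was proved by Li and Pong [10] for two blocks and by Wang, Yin and Zeng [16] for several. Themelis and Patrinos [15] treated two blocks through Douglas–Rachford splitting. For two-block proximal methods with $\beta\in(0,2)$, Gonçalves, Melo and Monteiro [9] obtained complexity bounds, and Boţ and Nguyen [7] obtained convergence and rates.

Yashtini [17] analyzed (3) by means of the modified augmented Lagrangian

$$\bar{\mathcal L}(u,y',z')=\mathcal L(u)+\gamma_1\|B^T(z-z')\|^2+\gamma_2\|y-y'\|^2. \tag{4}$$

Theorem 1 of [17] says that, for suitable parameters, a bounded PADMM sequence has finite length and converges to a stationary point if $\bar{\mathcal L}$ has the KŁ property on the set of limit points. Theorems 2 and 3 of [17] give the rates.

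The proofs in [7,17] follow the scheme of [2,4,6]. They study the set of limit points and apply the KŁ inequality uniformly on it, a step that can be avoided as in [4]. Three further steps then remain:

1. The weights $\gamma_1,\gamma_2$ are tuned to make $\bar{\mathcal L}$ decrease.
2. The decrease and the subgradient bound concern different iterations, so this lag is absorbed by the arithmetic–geometric mean inequality and a shifted summation.
3. The lag makes the recursion for the rates implicit, and it is solved by cases.

Our contribution is a proof that needs none of these steps. In iteration $k$, the value of $\mathcal L$ falls by some amount $d_k$ during the primal updates and rises by some amount $a_k$ during the dual update. We use the potential

$$T_k=\sum_{j\ge k}(d_j+a_j),$$

which decreases by definition. Its decrement controls both the step and the subgradient of the *same* iteration, so there is no lag. The main estimate, Lemma 2, bounds $T_k$ by the gap in $\mathcal L$ and the current decrement. The weights in (4) play no role: throughout, they are arbitrary nonnegative numbers, possibly zero.

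Several ingredients are known. Lemma 1, the limit argument in Lemma 3 and the multiplier recursion (13) are standard; compare [7,9,17]. Bounding the tail of a dissipation integral by a Łojasiewicz inequality is a device from evolution equations, used for instance by Feireisl and Simondon [8]. The final telescoping and trapping argument is that of Łojasiewicz, in the discrete form of [1,4]. Tail sums of errors appear in the KŁ analysis of non-descent methods in [13]. Lin, Yang, Chen and Ma [12] also bound the dual ascent cumulatively. They do so for a different two-block problem with $\beta=1$, using a Lyapunov function and weighted summation by parts. Our convergence and rate proofs import only the elementary facts listed in Sect. 2.

Section 2 fixes notation, and Sect. 3 contains the two estimates on $\mathcal L$. Convergence is proved in Sect. 4 and the rates in Sect. 5. Section 6 treats two examples, and Sect. 7 concludes.

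## 2 Notation and Preliminaries

Vector norms are Euclidean and matrix norms are spectral. We write $\|w\|_M^2=w^TMw$ and $\Delta w^k=w^k-w^{k-1}$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration indices and may change from line to line.

The symbol $\partial$ denotes the limiting subdifferential. For proper lower semicontinuous functions we use four rules [14, Theorem 10.1, Exercise 8.8, Propositions 10.5 and 8.7]:

- $0\in\partial\Phi(w)$ if $w$ minimizes $\Phi$.
- $\partial(\Phi+g)=\partial\Phi+\nabla g$ if $g$ is $C^1$.
- The subdifferential of a separable sum is the product of the subdifferentials.
- If $w^k\to w$, $\Phi(w^k)\to\Phi(w)\in\mathbb R$ and $\operatorname{dist}(0,\partial\Phi(w^k))\to0$, then $0\in\partial\Phi(w)$.

We call $g$ *$\epsilon$-weakly convex* if

$$g(w')\ge g(w)+\langle s,w'-w\rangle-\frac\epsilon2\|w'-w\|^2\quad\text{for all }w,w'\text{ and }s\in\partial g(w). \tag{5}$$

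A function with an $L$-Lipschitz gradient is $L$-weakly convex, as one sees by integrating along the segment.

**Definition 1** A proper lower semicontinuous function $\Phi$ has the *KŁ property* at $v^*\in\operatorname{dom}\partial\Phi$ if there are a neighborhood $U$ of $v^*$, a number $\eta>0$, and a continuous concave function $\psi:[0,\eta)\to[0,\infty)$ with the following properties. First, $\psi(0)=0$, and $\psi$ is $C^1$ with $\psi'>0$ on $(0,\eta)$. Second,

$$\psi'\big(\Phi(v)-\Phi(v^*)\big)\operatorname{dist}(0,\partial\Phi(v))\ge1 \tag{6}$$

whenever $v\in U$ and $0<\Phi(v)-\Phi(v^*)<\eta$. The property holds *with exponent* $\theta\in[0,1)$ if one can take $\psi(s)=Cs^{1-\theta}$.

A point $u^*$ is *stationary* for (1) if $0\in\partial\mathcal L(u^*)$, that is,

$$-A_i^Tz^*\in\partial f_i(x_i^*)\ \text{ for all }i,\qquad \nabla h(y^*)=-B^Tz^*,\qquad \mathbf{Ax}^*+By^*+b=0.$$

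## 3 Augmented Lagrangian-Based Properties

Let $B\neq0$, and let $\lambda$ be the smallest positive eigenvalue of $B^TB$. Then $\|B^Tz\|^2\ge\lambda\|z\|^2$ for $z\in\operatorname{Im}(B)$. We work under the following hypotheses. Remark 1 shows that they follow from those of [17].

**H1.** Each $f_i$ is proper and lower semicontinuous, and $h$ has an $L_h$-Lipschitz gradient.

**H2.** $\operatorname{Im}(\mathbf A)\subseteq\operatorname{Im}(B)$ and $b\in\operatorname{Im}(B)$.

**H3.** For each $i$, either $Q_i\succ0$, or $f_i$ is $\epsilon_i$-weakly convex and $2Q_i+\alpha A_i^TA_i\succ\epsilon_iI$.

**H4.** $\mu>c_2(L_h+2\|P\|)^2$, where

$$\mu:=\lambda_{\min}(2P+\alpha B^TB-L_hI),\qquad \rho:=1-|1-\beta|,\qquad c_2:=\frac{2\beta}{\alpha\rho^2\lambda}. \tag{7}$$

By H4, the number $\kappa:=(L_h+2\|P\|)\sqrt{c_2/\mu}$ lies in $[0,1)$. By H1, $\nabla G$ is Lipschitz.

Fix a sequence $u^k=(\mathbf x^k,y^k,z^k)$ satisfying (3). As usual, terms that do not involve the minimized variable are dropped from each subproblem, so $\mathcal L_k:=\mathcal L(u^k)$ is finite for $k\ge1$. For $k\ge2$, define the *descent* and the *ascent*

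$$\begin{aligned}d_k&:=\mathcal L_{k-1}-\mathcal L(\mathbf x^k,y^k,z^{k-1}),\\ a_k&:=\mathcal L_k-\mathcal L(\mathbf x^k,y^k,z^{k-1})=\frac{1}{\alpha\beta}\|\Delta z^k\|^2.\end{aligned} \tag{8}$$

**Lemma 1** (One iteration) *Under H1–H4, for all $k\ge2$,*

$$d_k\ge c\|\Delta\mathbf x^k\|^2+\frac\mu2\|\Delta y^k\|^2. \tag{9}$$

*Moreover, $t_k:=\sqrt{d_k+a_k}$ satisfies*

$$|\mathcal L_k-\mathcal L_{k-1}|\le t_k^2,\qquad \|\Delta u^k\|\le Ct_k,\qquad \operatorname{dist}(0,\partial\mathcal L(u^k))\le Ct_k. \tag{10}$$

**Proof** Let $(g,M,R)$ stand for $(f_i,A_i,Q_i)$ or $(h,B,P)$. The corresponding update replaces a block $w^-$ by a minimizer $w^+$ of $g+\pi$, where $\pi$ is a quadratic function with Hessian $R+\alpha M^TM$. It lowers $\mathcal L$ by

$$(g+\pi)(w^-)-(g+\pi)(w^+)+\tfrac12\|w^+-w^-\|_R^2,$$

which is at least $\frac12\|w^+-w^-\|_R^2$. If $g$ is $\epsilon$-weakly convex, apply (5) with $-\nabla\pi(w^+)\in\partial g(w^+)$ and expand $\pi$ at $w^+$. This gives the lower bound $\frac12\|w^+-w^-\|^2_{2R+\alpha M^TM-\epsilon I}$. Summing over the blocks and using H3 proves (9). The first two bounds in (10) follow from (8) and (9).

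For the third bound, put $\tilde u=(x^k_{\le i},x^{k-1}_{>i},y^{k-1},z^{k-1})$. Optimality of $x_i^k$ gives

$$\nabla_{x_i}G(u^k)-\nabla_{x_i}G(\tilde u)-Q_i\Delta x_i^k\ \in\ \partial f_i(x_i^k)+\nabla_{x_i}G(u^k).$$

Optimality of $y^k$ and the dual update give

$$\nabla h(y^k)+B^Tz^{k-1}+\beta^{-1}B^T\Delta z^k+P\Delta y^k=0, \tag{11}$$

so $\nabla_yG(u^k)=B^T\Delta z^k-P\Delta y^k$. Finally, $\nabla_zG(u^k)=\Delta z^k/(\alpha\beta)$. These vectors are the components of an element of $\partial\mathcal L(u^k)$. Its norm is at most $C\|\Delta u^k\|$, because $\nabla G$ is Lipschitz and $\|u^k-\tilde u\|\le\|\Delta u^k\|$. □

The next lemma rests on one fact: over any range of iterations, the total ascent is at most $\kappa$ times the total descent, up to a boundary term.

**Lemma 2** (Total variation) *Under H1–H4, for all $N\ge k\ge2$,*

$$\sum_{j=k}^Nt_j^2\le\frac{1+\kappa}{1-\kappa}\,(\mathcal L_k-\mathcal L_N)+Ct_k^2. \tag{12}$$

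**Proof** Subtracting two consecutive instances of (11) gives

$$B^T\Delta z^j=(1-\beta)B^T\Delta z^{j-1}-\beta\big[\nabla h(y^j)-\nabla h(y^{j-1})+P\Delta y^j-P\Delta y^{j-1}\big]. \tag{13}$$

Let $Z$ and $Y$ be the $\ell^2$ norms of $(B^T\Delta z^j)_{j=k}^N$ and $(\Delta y^j)_{j=k}^N$. Separate the term $j=k$ and use (13) for the other terms. The triangle inequality in $\ell^2$ yields

$$Z\le\|B^T\Delta z^k\|+|1-\beta|Z+\beta(L_h+2\|P\|)Y.$$

Hence $\rho Z\le Ct_k+\beta(L_h+2\|P\|)Y$.

Put $a=\sum_{j=k}^Na_j$ and $d=\sum_{j=k}^Nd_j$. By H2, every $\Delta z^j$ lies in $\operatorname{Im}(B)$, so $\alpha\beta\lambda a\le Z^2$. By (9), $Y^2\le2d/\mu$. Substituting these two bounds gives

$$\sqrt a\le\kappa\sqrt d+Ct_k.$$

Convexity of the square, with weights $\kappa$ and $1-\kappa$, turns this into $a\le\kappa d+Ct_k^2$. Therefore

$$(1-\kappa)(d+a)=(1+\kappa)(d-a)+2(a-\kappa d)\le(1+\kappa)(d-a)+Ct_k^2.$$

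Since $d-a=\mathcal L_{k-1}-\mathcal L_N\le\mathcal L_k-\mathcal L_N+t_k^2$, we obtain (12). □

## 4 Convergence

For $k\ge2$, let $T_k:=\sum_{j\ge k}t_j^2$.

**Lemma 3** (Limit points) *Let H1–H4 hold, and let $u^*$ be a limit point of $\{u^k\}$. Then $T_k$ is finite and tends to $0$, $\mathcal L_k\to\mathcal L(u^*)\in\mathbb R$, and $u^*$ is stationary.*

**Proof** Let $u^k\to u^*$ along an index set $J$. Lower semicontinuity gives $\liminf_{k\in J}\mathcal L_k\ge\mathcal L(u^*)>-\infty$. Letting $N\to\infty$ along $J$ in (12), we find $\sum_jt_j^2<\infty$. By (10), $\mathcal L_k$ has a finite limit and $\Delta u^k\to0$. In particular, $u^{k-1}\to u^*$ along $J$.

Compare the minimizer $x_i^k$ with the competitor $x_i^*$ in (3). Along $J$, the continuous terms on both sides tend to $G(u^*)$, so $\limsup_{k\in J}f_i(x_i^k)\le f_i(x_i^*)$. Thus the limit of $\mathcal L_k$ is $\mathcal L(u^*)$. The last bound in (10) now gives $0\in\partial\mathcal L(u^*)$. □

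**Theorem 1** *Let H1–H4 hold and $\gamma_1,\gamma_2\ge0$. Suppose that $\{u^k\}$ has a limit point $u^*$ and that $\bar{\mathcal L}$ has the KŁ property at $v^*:=(u^*,y^*,z^*)$. Then*

$$\sum_{k\ge1}\Big(\sum_{i=1}^p\|\Delta x_i^k\|+\|\Delta y^k\|+\|\Delta z^k\|\Big)<\infty,$$

*and $u^k$ converges to $u^*$, which is a stationary point of (1).*

**Proof** Put $v^k=(u^k,y^{k-1},z^{k-1})$ and $e_k=\bar{\mathcal L}(v^k)-\bar{\mathcal L}(v^*)$. The quadratic added in (4) vanishes at $v^*$. At $v^k$, its value lies in $[0,Ct_k^2]$ and its gradient has norm at most $Ct_k$. So (10), Lemma 3, and (12) with $N\to\infty$ provide a constant $K>0$ such that, for all $k\ge2$,

$$\begin{aligned}
\|\Delta u^k\|&\le Kt_k, &\qquad \operatorname{dist}(0,\partial\bar{\mathcal L}(v^k))&\le Kt_k,\\
|e_k|&\le KT_k, & T_k&\le K\max\{e_k,\,t_k^2\}.
\end{aligned} \tag{14}$$

Take $U,\eta,\psi$ from Definition 1, and let $U$ contain the ball of radius $3\delta>0$ about $v^*$. On $[0,K\eta)$, define the concave function

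$$\varphi(s)=K^2\psi(s/K)+2\sqrt{Ks},\qquad\text{so that}\quad\varphi'(s)=K\psi'(s/K)+\sqrt{K/s}.$$

For large $k$, set $W_k=\|u^{k-1}-u^*\|+K\varphi(T_k)$. Since $T_k\to0$ and $u^*$ is a limit point, we can choose $k_0$ such that $W_{k_0}<\delta$ and

$$\|\Delta u^k\|<\delta,\qquad e_k<\eta,\qquad T_k<K\eta\qquad\text{for all }k\ge k_0.$$

Suppose that $k\ge k_0$ and $W_k<\delta$. Then $\|u^{k-1}-u^*\|<\delta$ and $\|u^k-u^*\|<2\delta$, so $v^k\in U$. We claim that

$$t_k\,\varphi'(T_k)\ge1\qquad\text{if }T_k>0. \tag{15}$$

If $t_k^2\ge T_k/K$, the second term of $\varphi'$ suffices. Otherwise $e_k\ge T_k/K>0$ by (14). Since $\psi'$ is nonincreasing, (6) then gives $1\le K\psi'(e_k)t_k\le K\psi'(T_k/K)t_k$. This proves (15).

Multiply (15) by $t_k$, and use $t_k^2=T_k-T_{k+1}$ and the concavity of $\varphi$. The result is

$$t_k\le\varphi(T_k)-\varphi(T_{k+1}), \tag{16}$$

which also holds trivially if $T_k=0$. Since $\|\Delta u^k\|\le Kt_k$, it follows that $W_{k+1}\le W_k<\delta$.

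By induction, (15) and (16) hold for every $k\ge k_0$. Summing (16) gives

$$\sum_{j\ge k}\|\Delta u^j\|\le K\varphi(T_k),\qquad k\ge k_0. \tag{17}$$

The sum of the block norms of $\Delta u^j$ is at most $\sqrt{p+2}\,\|\Delta u^j\|$, so the length is finite. The sequence therefore converges to its limit point $u^*$, which is stationary by Lemma 3. □

**Remark 1** Theorem 1 contains [17, Theorem 1]. Assumptions A1–A3 of that paper consist of H1 and H2, together with coercivity of the $f_i$ and a lower bound on $h$. Its assumption A4 and its condition $\sigma>0$ impose two requirements.

- For each $i$, either $Q_i\succ0$, or $f_i$ is $\epsilon_i$-weakly convex and $\alpha A_i^TA_i\succ\epsilon_iI$ (see Remark 2). This implies H3.
- For some $\epsilon_0>1$,
$$\mu>2\epsilon_0(c_3+c_4),\qquad c_3:=c_2\|P\|^2,\quad c_4:=c_2(\|P\|+L_h)^2. \tag{18}$$
This implies H4, because $(L_h+2\|P\|)^2\le2\|P\|^2+2(\|P\|+L_h)^2$.

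That theorem also assumes that $\{u^k\}$ is bounded and that $\bar{\mathcal L}$, with particular weights, has the KŁ property on the set $\Omega$ of limit points of $\{v^k\}$. Boundedness supplies a limit point $u^*$, and $v^*\in\Omega$ because $\Delta u^k\to0$.

**Remark 2** The definition of $\sigma$ in [17, Lemma 8] is printed with the smallest *positive* eigenvalue of $\alpha A_i^TA_i-\epsilon_iI$. The proof there needs the smallest eigenvalue, and Remark 1 reads it in this way. This reading is forced, since the theorem would otherwise be false.

To see this, let $p=1$, $x_1=(\xi,\tau)$ and $h=0$, with the constraint $\xi-y=0$. Let $f_1=\xi^2-\tau\xi|\xi|$ on $[-1,1]^2$ and $f_1=+\infty$ elsewhere. This function is nonnegative, coercive, weakly convex and semialgebraic. Take $Q_1=0$, $P=0$, $\beta=3/2$ and $\alpha$ large. Then (18) holds, and $\alpha A_1^TA_1-\epsilon_1I$ has a positive eigenvalue. Also, $\bar{\mathcal L}$ is semialgebraic and hence a KŁ function [3].

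Starting from $y^0=0$ and $z^0=\alpha$, every subproblem has a unique solution, and

$$\xi^k=-z^{k-1}/\alpha,\qquad\tau^k=\operatorname{sign}\xi^k,\qquad y^k=0,\qquad z^k=-z^{k-1}/2.$$

The sequence is bounded, but $\tau^k=(-1)^k$ does not converge.

## 5 Convergence Rates

The rate theorems in [17] distinguish $\theta=0$, $0<\theta\le1/2$ and $\theta>1/2$. We first show that their assertions for $\theta<1/2$, including finite termination, hold vacuously. A related obstruction at local minimizers of difference programs was found in [5].

**Lemma 4** (No small exponents) *Let H1 hold and let $u^*$ be stationary. If $\bar{\mathcal L}$ has the KŁ property at $v^*=(u^*,y^*,z^*)$ with exponent $\theta$, then $\theta\ge1/2$.*

**Proof** Choose $w$ with $\|Bw\|=1$, and put $\ell=L_h\|w\|^2/2$. For $s>0$, let

$$y_s=y^*+sw,\qquad z_s=z^*+s\ell Bw,\qquad u_s=(\mathbf x^*,y_s,z_s),\qquad v_s=(u_s,y_s,z_s).$$

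By stationarity and (5),

$$\bar{\mathcal L}(v_s)-\bar{\mathcal L}(v^*)=h(y_s)-h(y^*)-s\langle\nabla h(y^*),w\rangle+\ell s^2+\frac\alpha2s^2\ \ge\ \frac\alpha2s^2,$$

and this gap tends to $0$ with $s$. Since $\mathbf x^*$ has not moved, $(\nabla G(u_s)-\nabla G(u^*),0,0)$ belongs to $\partial\bar{\mathcal L}(v_s)$. Its norm is at most $Cs$. Thus (6) gives $s^{2\theta}\le Cs$ for all small $s>0$, which forces $\theta\ge1/2$. □

**Theorem 2** *In the setting of Theorem 1, suppose that the KŁ property holds with exponent $\theta\in[0,1)$, and let $e_k=\bar{\mathcal L}(v^k)-\bar{\mathcal L}(v^*)$. Then $\theta\ge1/2$, and the following rates hold.*

*(i) If $\theta=1/2$, there is $\omega\in(0,1)$ such that $|e_k|=O(\omega^{2k})$ and $\|u^k-u^*\|=O(\omega^k)$.*

*(ii) If $\theta>1/2$, then $|e_k|=O\big(k^{-1/(2\theta-1)}\big)$ and $\|u^k-u^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

**Proof** Lemma 4 gives $\theta\ge1/2$. If some $T_k$ vanishes, then $u^j=u^*$ and $e_j=0$ for all $j\ge k$. So assume that every $T_k$ is positive.

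On $(0,T_{k_0}]$ we have $\varphi(s)\le Cs^{1-\theta}$ and $\varphi'(s)\le Cs^{-\theta}$. For $k\ge k_0$, inequalities (14), (17) and (15) therefore give

$$|e_k|\le KT_k,\qquad\|u^k-u^*\|\le CT_k^{1-\theta},\qquad T_k-T_{k+1}=t_k^2\ge cT_k^{2\theta}. \tag{19}$$

If $\theta=1/2$, then $T_{k+1}\le(1-c)T_k$, which proves (i). If $\theta>1/2$, the convexity of $s\mapsto s^{1-2\theta}$ gives

$$T_{k+1}^{1-2\theta}-T_k^{1-2\theta}\ge(2\theta-1)T_k^{-2\theta}(T_k-T_{k+1})\ge(2\theta-1)c.$$

Summing yields $T_k=O(k^{-1/(2\theta-1)})$, which proves (ii). □

**Remark 3** These are the rates of [17, Theorems 2 and 3]; we do not track the numerical constants. That paper also expresses its bounds through $e_k$ itself, under (18) and for the weights

$$\gamma_1=\epsilon_0c_5,\qquad\gamma_2=\epsilon_0c_3,\qquad\text{where } c_5=\frac{|1-\beta|}{\alpha\beta\rho\lambda}.$$

To recover that form, we use the one-step computation of [7,17], which was not needed above. Put $\zeta_k=\|B^T\Delta z^k\|^2$. Squaring (13), using convexity with weights $1-\rho$ and $\rho$, gives

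$$a_k\le\frac{\zeta_k}{\alpha\beta\lambda}\le c_5(\zeta_{k-1}-\zeta_k)+c_4\|\Delta y^k\|^2+c_3\|\Delta y^{k-1}\|^2.$$

Together with (9) and (18), this yields

$$e_{k-1}-e_k\ge d_k-\epsilon_0(c_3+c_4)\|\Delta y^k\|^2+(\epsilon_0-1)a_k\ge ct_k^2.$$

Hence $T_k\le Ce_{k-1}$. Concavity gives $\psi(Cs)\le C\psi(s)$ for $C\ge1$ and small $s$. So, for a general $\psi$ and all large $k$, (17) implies the bound of [17, Theorem 3]:

$$\|u^k-u^*\|\le C\max\{\psi(e_{k-1}),\sqrt{e_{k-1}}\}.$$

With exponent $\theta$, (19) also gives $e_{k-1}-e_k\ge ce_k^{2\theta}$ for $k\ge k_0$. For $\theta=1/2$, this reads $e_k\le e_{k-1}/(1+c)$. For $\theta>1/2$, it shows that the quotients

$$\frac{e_k^{1-2\theta}-e_{k_0-1}^{1-2\theta}}{k-k_0+1}\qquad(k\ge k_0,\ e_k>0)$$

are positive, and Theorem 2(ii) then bounds them away from zero. These are the two forms stated in [17, Theorem 2].

## 6 Applications

We revisit the two models of [17, Sect. 6]. Their regularizers are not coercive, which H1 allows. Take $Q_i\succ0$ and $P=0$, and assume that the iterates have a limit point. In both models $B=\pm I$, so H1–H3 hold and H4 becomes

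$$\alpha(\alpha-L_h)>2\beta L_h^2/\rho^2.$$

We assume this inequality. For $\beta=1$ it means $\alpha>2L_h$, whereas (18) requires $\alpha>\frac12(1+\sqrt{17})L_h$.

**Statistical learning.** Let $\Phi(\mathbf x)=F(\mathbf x)+h(\mathbf{Ax})$, where $F$ is the SCAD or MCP penalty and $h(y)=\frac{L_h}2\|y-y_0\|^2$. We split the problem with the constraint $\mathbf{Ax}-y=0$. Li and Pong [11] proved that $\Phi$ has the KŁ property with exponent $1/2$ at every point.

As in [12], the KŁ property of the objective can be used directly. By (10) and (11), both $\|\mathbf{Ax}^k-y^k\|$ and $\|\nabla h(y^k)-z^k\|$ are at most $Ct_k$. Expanding $h$ at $y^k$ and using the last bound in (10), we get

$$|\Phi(\mathbf x^k)-\mathcal L_k|\le Ct_k^2,\qquad\operatorname{dist}(0,\partial\Phi(\mathbf x^k))\le Ct_k.$$

Also $\Phi(\mathbf x^*)=\mathcal L(u^*)$. Thus (14) holds with $(\Phi,\mathbf x^k,\mathbf x^*)$ in place of $(\bar{\mathcal L},v^k,v^*)$. The derivations of (15)–(17) and (19) are unchanged, with $\theta=1/2$. Hence PADMM converges linearly for this model.

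**Sparse and low-rank matrix decomposition.** Here $f_1$ and $f_2$ are the indicator functions of a rank bound and a sparsity bound, $h$ is quadratic, and the constraint prescribes $X_1+X_2+Y$. The function $\mathcal L$ is proper, lower semicontinuous and semialgebraic. It therefore has the KŁ property with some exponent at each point of $\operatorname{dom}\partial\mathcal L$ [3]. Theorems 1 and 2 apply with $\gamma_1=\gamma_2=0$.

## 7 Concluding Remarks

The convergence theorem for PADMM and its rates follow without making the augmented Lagrangian monotone. It is enough that the accumulated dual ascent be at most a fixed fraction of the accumulated primal descent, up to a boundary term. After that, the KŁ argument uses only the four inequalities in (14) and the fact that $T_k\to0$. The same approach should be useful for other splitting methods whose multiplier increments satisfy a stable linear recursion.

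## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
2. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
3. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. Math. Oper. Res. **35**, 438–457 (2010)
4. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
5. Bento, G.C., Mordukhovich, B.S., Mota, T.S., Nesterov, Yu.: Convergence of descent optimization algorithms under Polyak–Łojasiewicz–Kurdyka conditions. arXiv:2407.00812
6. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)
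7. Boţ, R.I., Nguyen, D.-K.: The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. Math. Oper. Res. **45**, 682–712 (2020)
8. Feireisl, E., Simondon, F.: Convergence for semilinear degenerate parabolic equations in several space dimensions. J. Dyn. Differ. Equ. **12**, 647–673 (2000)
9. Gonçalves, M.L.N., Melo, J.G., Monteiro, R.D.C.: Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems. Pac. J. Optim. **15** (2019). arXiv:1702.01850
10. Li, G., Pong, T.K.: Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. **25**, 2434–2460 (2015)
11. Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. **18**, 1199–1232 (2018)
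12. Lin, H., Yang, J., Chen, S., Ma, S.: Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172
13. Qiu, J., Ma, B., Li, X., Milzarek, A.: A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273
14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
15. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. **30**, 149–181 (2020)
16. Wang, Y., Yin, W., Zeng, J.: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. **78**, 29–63 (2019)
17. Yashtini, M.: Multi-block nonconvex nonsmooth proximal ADMM: convergence and rates under Kurdyka–Łojasiewicz property. J. Optim. Theory Appl. **190**, 966–998 (2021). arXiv:2009.04014
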